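# AN ELEMENTARY CONSISTENCY PROOF FOR GENERALIZED METHOD OF MOMENTS ESTIMATORS OF GAUSSIAN MARKOV RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The full-GMM and slim-GMM estimators of Song and Dong (2018) fit the hyperparameters of a Gaussian Markov random field (GMRF) from simulations around a few design points. Their main theorem states that both estimators are consistent on a compact parameter set if the field is stationary and the moment conditions identify the parameters. Its proof invokes a general result that rests on a uniform law of large numbers, and it treats the samples as ergodic. We give one direct proof for both estimators. The moment functions are linear in finitely many statistics, so consistency follows from the convergence of a single sample mean and the triangle inequality. If the error variances are bounded and the design points are distinct, or each is repeated only a vanishing fraction of the time, a variance calculation gives this convergence with no ergodic theory and no normality of the simulation errors.

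## 1 INTRODUCTION

A GMRF is a convenient metamodel for discrete optimization via simulation because its precision matrix is sparse (Rue and Held 2005). Even so, its likelihood is expensive to evaluate on a large solution space. Song and Dong (2018) avoid this cost with two generalized method of moments (GMM) estimators, *full-GMM* and *slim-GMM*, which use only the solutions within two steps of $k$ central design points. Their Theorem 2 asserts that both are consistent under stationarity and identification.

The only proof we know is the original one. It constructs an integrable envelope for the moment functions and applies the GMM consistency theorem of Newey and McFadden (1994). That theorem combines a result on extremum estimators with a uniform law of large numbers, which for dependent samples requires the ergodic theorem. To complete this route, one must also show that the samples are ergodic, which depends on the design and is left implicit. *Our aim is to prove the same theorem directly from the form of the moment functions, with none of this machinery.*

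Song and Dong (2018) observe that their moment functions are quadratic in the data with continuous coefficients, and use this to build the envelope. We use the same observation to write each moment function as $A(\boldsymbol\lambda)T_i$, where $A$ is a deterministic function of the parameter $\boldsymbol\lambda$ and the vector $T_i$ does not involve $\boldsymbol\lambda$. Uniformity in $\boldsymbol\lambda$ is then automatic. Moreover, *no simulation output is multiplied by itself* in $T_i$. This removes the simulation errors from the expected moment functions, lets us treat the two estimators together, and makes second moments of the errors sufficient for a variance bound.

The ingredients are classical. Hansen (1982) studies moment functions in which the data separate from the parameters. Kelejian and Prucha (1999) prove consistency of a moment estimator for a spatial autoregression through the convergence of finitely many quadratic forms, and their argument is the closest precedent for ours. The series we use for the covariance is the walk-sum expansion studied by Malioutov et al. (2006). Identity (3) is the standard unbiased estimator of a squared mean (Halmos 1946). Our contribution is to assemble these into a short and complete proof for the two estimators.

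Section 2 describes the model. Section 3 defines the estimators and puts them in linear form. Section 4 proves consistency, and Section 5 extends it to growing tori and boxes.

## 2 GAUSSIAN MARKOV RANDOM FIELDS AND SIMULATION OUTPUT

Let the solution space $\mathscr X$ be $\mathbb Z^d$, possibly with some or all coordinates wrapped around cycles of length at least four. This includes both stationary examples of Song and Dong (2018), the infinite lattice and the torus. Write $N(\mathbf u)=\{\mathbf u\pm\mathbf e_\ell:1\le\ell\le d\}$, and note that adjacent solutions have no common neighbor.

The parameter $\boldsymbol\lambda=(\theta_0,\theta_1,\dots,\theta_d,\beta)$ ranges over a compact set
$$\Theta\subset\Big\{\theta_0>0,\quad \theta_1,\dots,\theta_d\ge0,\quad \textstyle\sum_{\ell=1}^d\theta_\ell<1/2\Big\}$$
that contains the true value $\tilde{\boldsymbol\lambda}$. The feasible set in the original proof is of this form. For adjacent solutions with $\mathbf u-\mathbf v=\pm\mathbf e_\ell$, put $\theta(\mathbf u,\mathbf v)=\theta_\ell$.

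The response surface $\mathbb Y$ is the stationary Gaussian field with mean $\tilde\beta$ and precision matrix $\mathbf Q=\tilde\theta_0(I-B)$, where $B(\mathbf u,\mathbf v)=\tilde\theta(\mathbf u,\mathbf v)$ for adjacent solutions and is $0$ otherwise. The matrix $B$ is nonnegative, with row sums $\rho=2\sum_{\ell=1}^d\tilde\theta_\ell<1$. Hence the covariance matrix $\Gamma=\mathbf Q^{-1}=\tilde\theta_0^{-1}\sum_{q\ge0}B^q$ satisfies
$$\Gamma_{\mathbf{uv}}\ge0,\qquad \Gamma_{\mathbf{uu}}\ge\tilde\theta_0^{-1},\qquad \sum_{\mathbf v}\Gamma_{\mathbf{uv}}\le K\triangleq\frac1{\tilde\theta_0(1-\rho)}.\tag{1}$$

The $a$th simulation output at $\mathbf u$ is $Y_a(\mathbf u)=\mathbb Y(\mathbf u)+\varepsilon_a(\mathbf u)$. The errors have mean $0$ and finite variance $\sigma^2(\mathbf u)$, and are independent of each other and of $\mathbb Y$. A *batch* consists of $r\ge2$ outputs at one solution, and has sample mean $\bar Y(\mathbf u)$ and sample variance $S^2(\mathbf u)$. We call
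$$1,\qquad \bar Y(\mathbf u),\qquad \bar Y(\mathbf u)\bar Y'(\mathbf v),\qquad \bar Y(\mathbf u)^2-S^2(\mathbf u)/r\tag{2}$$
*basic statistics*, where the two means in the third expression come from disjoint batches. Expanding the sample variance gives
$$\bar Y(\mathbf u)^2-\frac{S^2(\mathbf u)}r=\frac1{r(r-1)}\sum_{a\ne b}Y_a(\mathbf u)Y_b(\mathbf u).\tag{3}$$
Thus every basic statistic is an average of products of at most two *distinct* outputs. In particular, its conditional mean given $\mathbb Y$ is its *error-free value*, obtained by setting all errors to zero. For the statistics in (2), these values are $1$, $\mathbb Y(\mathbf u)$, $\mathbb Y(\mathbf u)\mathbb Y(\mathbf v)$ and $\mathbb Y(\mathbf u)^2$.

## 3 THE GMM ESTIMATORS AND THEIR LINEAR FORM

We first restate the estimators of Song and Dong (2018). The $i$th sample, $1\le i\le k$, is taken in the *window* $W_i$ of solutions within two steps of a center $\mathbf x_i$. It involves random choices of neighbors, described below, which we record relative to $\mathbf x_i$ in a variable $Z_i$. The $Z_i$ are i.i.d., take finitely many values, and are independent of the field and the errors. The sample $\omega_i$ consists of $Z_i$ and the means and variances of its batches. Samples with overlapping windows may share batches.

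The centers may be random, provided that they are independent of the field, the errors and the $Z_i$. In that case, the proofs of Lemmas 1 and 2 are read conditionally on the centers.

### 3.1 Full-GMM Estimator

Write $\mathbf x=\mathbf x_i$. For each $\ell=1,\dots,d$, a fair coin selects a neighbor $\mathbf y=\mathbf x\pm\mathbf e_\ell$. For a solution $\mathbf v$ and a set $J\subset N(\mathbf v)$, consider the pair
$$\Big(\sum_{\mathbf u\in J}\theta(\mathbf v,\mathbf u)\big(\bar Y(\mathbf u)-\beta\big),\ \ \sum_{\mathbf u\in J}\theta(\mathbf v,\mathbf u)^2\,\frac{S^2(\mathbf u)}r\Big).$$
Denote it by $(M,D_M)$, $(U,D_U)$ and $(V,D_V)$ when $(\mathbf v,J)$ equals $(\mathbf x,N(\mathbf x))$, $(\mathbf x,N(\mathbf x)\setminus\{\mathbf y\})$ and $(\mathbf y,N(\mathbf y)\setminus\{\mathbf x\})$, respectively. With $c_\ell=1/(1-\theta_\ell^2)$, let
$$\begin{aligned}G_\ell(V',V'',D)={}&-c_\ell\theta_\ell\theta_0^{-1/2}+\theta_0^{1/2}\big\{\bar Y(\mathbf x)\bar Y(\mathbf y)+c_\ell^2\theta_\ell(D_U+D)\big\}\\&-\theta_0^{1/2}\big(\beta+c_\ell(U+\theta_\ell V')\big)\big(\beta+c_\ell(V''+\theta_\ell U)\big).\end{aligned}\tag{4}$$
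The full-GMM moment function $g^\varepsilon(\omega_i,\boldsymbol\lambda)$ has components
$$\begin{aligned}g_0^\varepsilon&=\theta_0^{-1/2}-\theta_0^{1/2}\big\{\bar Y(\mathbf x)^2-S^2(\mathbf x)/r-(\beta+M)^2+D_M\big\},\\ g_\ell^\varepsilon&=G_\ell(V,V,D_V)\quad(1\le\ell\le d),\qquad g_{d+1}^\varepsilon=M.\end{aligned}\tag{5}$$
These are Equations (16)–(18) of Song and Dong (2018). The estimator $\widehat{\boldsymbol\lambda}$ is any measurable minimizer of $\|k^{-1}\sum_{i=1}^kg^\varepsilon(\omega_i,\boldsymbol\lambda)\|$ over $\Theta$.

### 3.2 Slim-GMM Estimator

For each $\ell$, slim-GMM also draws $\mathbf v_1$ and $\mathbf v_2$ independently and uniformly from $N(\mathbf y)\setminus\{\mathbf x\}$, and sets
$$V_j=(2d-1)\,\theta(\mathbf y,\mathbf v_j)\big(\bar Y^{(j)}(\mathbf v_j)-\beta\big),\qquad j=1,2.$$
The two batches are disjoint even if $\mathbf v_1=\mathbf v_2$. The moment function $\ddot g^\varepsilon$ is (5) with $G_\ell(V_1,V_2,0)$ in place of $G_\ell(V,V,D_V)$, and $\ddot{\boldsymbol\lambda}$ is the corresponding minimizer.

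### 3.3 Reduction to Finitely Many Statistics

The following lemma contains all that we need to know about (4) and (5).

**Lemma 1.** *Each of $g^\varepsilon(\omega_i,\boldsymbol\lambda)$ and $\ddot g^\varepsilon(\omega_i,\boldsymbol\lambda)$ can be written as $A(\boldsymbol\lambda)T_i$, where $A$ is a continuous matrix function on $\Theta$ and $T_i=T(\omega_i)$ is a finite vector. Every coordinate of $T_i$ is an indicator $\mathbf 1\{Z_i=z\}$ times a basic statistic in $W_i$, at fixed offsets from $\mathbf x_i$. The mean $\tau=\mathrm E[T_i]$ does not depend on $i$, and for every $\boldsymbol\lambda\in\Theta$,*
$$\mathrm E[\ddot g^\varepsilon(\omega_i,\boldsymbol\lambda)]=\mathrm E[g^\varepsilon(\omega_i,\boldsymbol\lambda)]\triangleq h(\boldsymbol\lambda).$$

*Proof.* Fix $Z_i=z$ and multiply out (4) and (5). Since $\mathbf x$ and $\mathbf y$ have no common neighbor, $U$ shares no batch with $V$, $V_1$ or $V_2$. Nor do $V_1$ and $V_2$ share a batch. Squared batch means and sample variances therefore occur only in
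$$\bar Y(\mathbf x)^2-S^2(\mathbf x)/r,\qquad M^2-D_M,\qquad U^2-D_U,\qquad V^2-D_V,$$
where they are paired as in (2). So each component is a linear combination of basic statistics, with coefficients continuous in $\boldsymbol\lambda$. Multiplying by $\mathbf 1\{Z_i=z\}$ and summing over $z$ gives $A(\boldsymbol\lambda)T_i$.

By Section 2, the mean of $T_i$, and hence of each moment function, can be computed with all errors set to zero. Stationarity then shows that $\tau$ does not depend on $i$. With zero errors we have $D_V=0$, and given $\mathbb Y$ and $\mathbf y$, the variables $V_1$ and $V_2$ are independent with mean $V$. Since $G_\ell$ is affine in each argument, $G_\ell(V_1,V_2,0)$ has conditional mean $G_\ell(V,V,0)$. □

The last step is the averaging that motivates slim-GMM in Song and Dong (2018). They carry it out at $\tilde{\boldsymbol\lambda}$. Having it at every $\boldsymbol\lambda$ transfers identification from full-GMM to slim-GMM.

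## 4 CONSISTENCY OF BOTH ESTIMATORS

A consistency statement must say how the samples accumulate as $k\to\infty$. We allow either of the following regimes.

- **(A)** The error variances are bounded, $\sigma^2(\mathbf u)\le\bar\sigma^2$, and no solution occurs more than $m_k$ times among the $k$ centers, where $m_k/k\to0$.
- **(B)** The sequence $\omega_1,\omega_2,\dots$ is stationary and ergodic, and its outputs have finite second moments.

Regime (B) is the premise under which the original proof operates. Regime (A) can be checked directly. With bounded error variances, it holds for every design of distinct centers in $\mathbb Z^d$, however much the windows overlap.

Let $\bar T=k^{-1}\sum_{i=1}^kT_i$. Below, $C$ denotes constants that depend only on $d$, $\Theta$, $\tilde{\boldsymbol\lambda}$ and $\bar\sigma$.

**Lemma 2.** *Under (A), $\mathrm E\|\bar T-\mathrm E\bar T\|^2\le Cm_k/k$.*

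*Proof.* Fix a coordinate $t_i$ of $T_i$. Let $p$ be the probability that its indicator equals one, and let $\pi_i$ be the error-free value of its basic statistic. We claim that
$$|\mathrm{Cov}(t_i,t_j)|\le Cs_{ij},\qquad\text{where } s_{ij}\triangleq\sum_{\mathbf u\in W_i}\sum_{\mathbf v\in W_j}\Gamma_{\mathbf{uv}}.\tag{6}$$

Suppose first that the windows meet, so that $s_{ij}\ge\tilde\theta_0^{-1}$ by (1). A single output has second moment at most $C$. A product of two distinct outputs has second moment at most $\mathrm E[(\mathbb Y(\mathbf u)^2+\bar\sigma^2)(\mathbb Y(\mathbf v)^2+\bar\sigma^2)]\le C$, because the field is Gaussian with variances at most $K$. Averaging preserves these bounds, so $\mathrm E[t_i^2]\le C$, and (6) follows from the Cauchy–Schwarz inequality.

If the windows are disjoint, then $t_i$ and $t_j$ involve different errors and independent choices. Hence $\mathrm{Cov}(t_i,t_j)=p^2\,\mathrm{Cov}(\pi_i,\pi_j)$. When $\pi_i$ has degree zero or one, this lies in $[0,s_{ij}]$. In degree two, the Gaussian fourth-moment formula (Isserlis 1918) gives
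$$\begin{aligned}\mathrm{Cov}\big(\mathbb Y(\mathbf u)\mathbb Y(\mathbf u'),\mathbb Y(\mathbf v)\mathbb Y(\mathbf v')\big)={}&\Gamma_{\mathbf{uv}}\Gamma_{\mathbf u'\mathbf v'}+\Gamma_{\mathbf{uv}'}\Gamma_{\mathbf u'\mathbf v}\\&+\tilde\beta^2\big(\Gamma_{\mathbf{uv}}+\Gamma_{\mathbf{uv}'}+\Gamma_{\mathbf u'\mathbf v}+\Gamma_{\mathbf u'\mathbf v'}\big),\end{aligned}$$
which lies in $[0,(2K+4\tilde\beta^2)s_{ij}]$ for $\mathbf u,\mathbf u'\in W_i$ and $\mathbf v,\mathbf v'\in W_j$. This proves (6).

A window has at most $w=2d^2+2d+1$ solutions, and a solution lies in $W_j$ for at most $wm_k$ indices $j$. By (1), $\sum_js_{ij}\le w^2Km_k$ for each $i$. Summing (6) over $i$, $j$ and the coordinates, and dividing by $k^2$, completes the proof. □

We can now prove Theorem 2 of Song and Dong (2018).

**Theorem 1.** *Let $\mathbb Y$ be the stationary GMRF and $\Theta$ the compact set of Section 2. Suppose that $\tilde{\boldsymbol\lambda}$ is the unique solution in $\Theta$ of $\mathrm E[g^\varepsilon(\omega_i,\boldsymbol\lambda)]=\mathbf 0_{d+2}$. Then, under either (A) or (B), (i) $\widehat{\boldsymbol\lambda}\xrightarrow{p}\tilde{\boldsymbol\lambda}$ and (ii) $\ddot{\boldsymbol\lambda}\xrightarrow{p}\tilde{\boldsymbol\lambda}$ as $k\to\infty$.*

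*Proof.* Let $\boldsymbol\lambda^*$ be either estimator. By Lemma 1, it minimizes $\|A(\boldsymbol\lambda)\bar T\|$, and $h(\boldsymbol\lambda)=A(\boldsymbol\lambda)\tau$. Put $\Delta=\|\bar T-\tau\|\max_\Theta\|A(\boldsymbol\lambda)\|$, using the operator norm for $A$. Since $A(\tilde{\boldsymbol\lambda})\tau=\mathbf 0$,
$$\|h(\boldsymbol\lambda^*)\|\le\|A(\boldsymbol\lambda^*)\bar T\|+\Delta\le\|A(\tilde{\boldsymbol\lambda})\bar T\|+\Delta\le2\Delta.$$
For $\eta>0$, the continuous function $\|h\|$ has no zero on the compact set $\{\boldsymbol\lambda\in\Theta:\|\boldsymbol\lambda-\tilde{\boldsymbol\lambda}\|\ge\eta\}$, so it is at least some $\kappa_\eta>0$ there. Therefore
$$\Pr\{\|\boldsymbol\lambda^*-\tilde{\boldsymbol\lambda}\|\ge\eta\}\le\Pr\{2\Delta\ge\kappa_\eta\}.\tag{7}$$
Under (A), Lemma 2 and Markov's inequality bound the right-hand side by $Cm_k/(k\kappa_\eta^2)$, which tends to $0$. Under (B), it tends to $0$ because the averages of an integrable stationary ergodic sequence, here $T_i$, converge almost surely to their mean (Birkhoff 1931). □

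If ergodicity is granted, as in the original proof, Lemma 2 is not needed. Its role is to supply the law of large numbers that is otherwise assumed.

Conditions such as (A) or (B) must be part of any reading of the theorem, since neither half of (A) can simply be deleted.

- *The centers must spread out.* Suppose that they stay in a fixed finite set. The data then depend on the parameter only through one nondegenerate Gaussian vector. Its laws under different parameters are mutually absolutely continuous, so no estimator is consistent at two parameter values.
- *The error variances must be controlled.* Suppose that the windows are disjoint and the errors are normal with $\sum_{\mathbf u}\sigma^{-2}(\mathbf u)<\infty$. Each solution is simulated at most some fixed number $r'$ of times. The Kullback–Leibler divergence between the laws of the data under $\tilde\beta$ and $\tilde\beta+b$ is then at most $\tfrac12b^2r'\sum_{\mathbf u}\sigma^{-2}(\mathbf u)$ for all $k$. Again no estimator is consistent at both values.

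## 5 FINITE SOLUTION SPACES

The bound $Cm_k/(k\kappa_\eta^2)$ does not use $m_k/k\to0$, so it also holds on a fixed torus. By the first remark above, however, consistency on finite spaces requires them to grow. The expected moment function then varies with $k$, and we impose identification on its limit. The same argument covers boxes, on which the field is not stationary.

Let $\mathscr X_k$ be a torus with sides of length at least four, or a box in $\mathbb Z^d$ that contains all $k$ windows. Give it the GMRF with mean $\tilde\beta$ and precision matrix $\tilde\theta_0(I-B)$, where $B$ is formed from the edges of $\mathscr X_k$. Call a center *$R$-interior* if the subgraph within $R$ steps of it is a copy of the corresponding subgraph of $\mathbb Z^d$, with the same edge directions.

**Corollary 1.** *Suppose that the centers in $\mathscr X_k$ are deterministic, that (A) holds, and that for every $R$ the fraction of $R$-interior centers tends to one. If $\tilde{\boldsymbol\lambda}$ is the unique zero in $\Theta$ of the function $h$ for $\mathbb Z^d$, then both estimators are consistent.*

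For tori, the interior condition holds whenever the shortest side tends to infinity.

*Proof.* Let $\tau$ be the mean of $T_i$ on $\mathbb Z^d$. The factorization $A(\boldsymbol\lambda)T_i$ is algebraic, so (7) still holds, and it suffices to show that $\bar T\xrightarrow{p}\tau$. The row sums of $B$ are at most $\rho$, so (1) holds on $\mathscr X_k$. So does Lemma 2, whose proof did not use stationarity. It remains to show that $\mathrm E\bar T\to\tau$.

The entry $B^q(\mathbf u,\mathbf v)$ is the total weight of the $q$-step walks from $\mathbf u$ to $\mathbf v$. If $\mathbf x_i$ is $(R+2)$-interior and $\mathbf u,\mathbf v\in W_i$, then the terms with $q\le R$ in the series for $\Gamma_{\mathbf{uv}}$ agree on $\mathscr X_k$ and $\mathbb Z^d$. Both remainders lie in $[0,K\rho^{R+1}]$. Hence each coordinate of $\mathrm E[T_i]-\tau$ has absolute value at most $K\rho^{R+1}$ for such a center, and at most $K$ for any center. Average over $i$, let $k\to\infty$, and then let $R\to\infty$. □

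## 6 CONCLUSION

The full-GMM and slim-GMM criteria each depend on the data through a single finite-dimensional sample mean. Under stationarity, compactness and identification, this reduces consistency to the triangle inequality and a law of large numbers for that mean. With bounded error variances and centers that do not concentrate on any one solution, the law of large numbers follows from the bounded row sums of the covariance matrix. As in Song and Dong (2018), identification is a hypothesis, and we have not determined for which parameter sets it holds.
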